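\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{cond}{Condition}
\newtheorem{example}{Example}

\title{Sharp Upper Bounds for the Multivariate Effective Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of effective samples that a Markov chain Monte Carlo simulation needs for a given precision can be computed from the dimension alone. How many effective samples can $n$ iterations deliver? We answer this question for the mean of a $p$-dimensional target with finite covariance, without assumptions on its smoothness or shape. For a deterministic scan of Gibbs or random walk Metropolis updates, the multivariate effective sample size is at most that of the Gibbs sampler for the normal distribution with the same covariance. In particular it never exceeds $n$, although the effective sample size of a single linear combination can approach $np$. For random walk Metropolis, the supremum over all targets and symmetric proposals is $n/(2p-1)$. For normal, $t$ and other unimodal elliptical proposals and $p\ge6$, the effective sample size is at most $0.3315\,n/(p-5)$. Thus the efficiency $0.331/p$, known from optimal scaling for normal targets, is to first order a ceiling for every target. These results give lower bounds on the termination time of the fixed-volume stopping rule that are available before any sampling is done.
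\end{abstract}

\section{Introduction}
\label{sec:intro}

Markov chain Monte Carlo (MCMC) output is often summarized by an effective sample size, and simulation is often stopped when that number is large enough. The cost of such a procedure has two factors: the number of effective samples required, and the number of iterations spent on each of them. \citet{vfj} showed that the first factor does not depend on the target distribution. We show that, for two widely used classes of samplers, the second factor has a sharp lower bound that does not depend on the target either.

Let $\{X_t\}$ be a Markov chain with invariant distribution $F$, and let $g$ take values in $\real^p$. Write $\theta=\E_Fg$, $Y_t=g(X_t)$ and $\theta_n=n^{-1}\sum_{t=1}^nY_t$. Throughout, $\Lambda=\Var_F\,g$ is finite and positive definite, $Q=\Lambda^{-1}$, and moments are computed for the stationary chain. With $|\cdot|$ denoting determinant, the multivariate effective sample size of \citet{vfj} is
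\begin{equation}\label{eq:ess}
\ESS=n\left(\frac{|\Lambda|}{|\Sigma|}\right)^{1/p},\qquad \Sigma=\lim_{n\to\infty}n\Var(\theta_n).
\end{equation}
Whenever we write ESS we assume that this limit exists and is finite. Under the ergodicity and moment conditions of \citet{vfj} it does, and $\Sigma$ is the covariance matrix in the central limit theorem.

We ask how large \eqref{eq:ess} can be when the type of sampler is fixed and the target is arbitrary. The definition imposes no limit, since negative autocorrelation makes $\Sigma$ small. Moreover, in their spatial-temporal example, \citet{vfj} report an average estimated ESS of $55170$ from $50000$ sweeps of a component-wise sampler. Can such a sampler really be better than independent sampling? Is there a target on which random walk Metropolis does better than on a normal distribution?

The efficiency of random walk Metropolis has mostly been studied within special families of targets. \citet{grg} found the value $0.331/p$ for normal targets. The diffusion limit of \citet{rgg}, together with the Cram\'er--Rao inequality, identifies the normal as the best smooth product target. Extensions cover unequal scales \citep{rr}, unimodal elliptical targets \citep{sr}, and dependent targets satisfying regularity conditions \citep{yrr}. \citet{kam} showed that no symmetric proposal needs fewer than order $p$ iterations on a normal target. \citet{alpw} and \citet{pz} bound the spectral gap from above for smooth, strongly log-concave targets. The closest result for general targets is that of \citet{fj}, who proved that every linear functional of the chain has positive lag-one autocorrelation. This implies $\ESS\le n$ for random walk Metropolis.

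For Gibbs samplers with two blocks, \citet{lwk} showed that a function of one block has nonnegative autocorrelations. Their argument uses reversibility of the marginal chains, which is lost with three or more blocks. \citet{rs} analyze normal targets. \citet{gmw} derive information bounds for the asymptotic variance of estimators based on Gibbs output. These bounds are expressed through the conditional expectation operators of the target. We are not aware of earlier work that maximizes \eqref{eq:ess} over targets.

Table~\ref{tab:summary} collects our answers. Here $Q_{ii}$ is the diagonal block of $Q$ for the $i$th block of coordinates, $\Phi$ is the standard normal distribution function, and
\[
c_*=\max_{y>0}\,2y^2\Phi(-y)=0.3314\ldots .
\]

\begin{table}[h]
\footnotesize
\caption{\label{tab:summary}Upper bounds on $\ESS/n$ for estimating the mean of an arbitrary target.}
\begin{center}
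\begin{tabular}{lll}
\hline
Sampler & Bound & Sharpness\\ \hline
Deterministic scan, per sweep & $\big(|Q|/\prod_i|Q_{ii}|\big)^{1/p}\le1$ & attained by normal targets\\
Random walk, symmetric proposal & $1/(2p-1)$ & the supremum for every $p$\\
Random walk, unimodal elliptical proposal & $c_*/(p-5)$ & normal targets, as $p\to\infty$\\ \hline
\end{tabular}
\end{center}
\end{table}

Section~\ref{sec:jump} bounds the Monte Carlo error of a sequence of updates in terms of their jumps. Section~\ref{sec:cw} applies this to component-wise samplers, and Section~\ref{sec:rw} treats random walk Metropolis. Section~\ref{sec:term} gives the consequences for termination. We return to two examples of \citet{vfj} in Section~\ref{sec:ex} and close with a discussion in Section~\ref{sec:disc}. All proofs are in the supplementary material.

\subsection{An Illustrative Example}
\label{sec:illus}

Let $F$ be normal with precision matrix $Q=(1-\rho)I_p+\rho\mathbf 1\mathbf 1^T$, where $0<\rho<1$. Let $g$ be the identity, and run the Gibbs sampler through the coordinates in a fixed order. Theorem~\ref{thm:cw} below gives $\Sigma=\Lambda^2$. The sum of the coordinates therefore has univariate effective sample size $n\{1+(p-1)\rho\}$, which approaches $np$ as $\rho\to1$. In particular, the matrix inequality $\Sigma\succeq\Lambda$ is false for Gibbs samplers.

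The gain is paid for in the other directions. Each contrast has effective sample size $n(1-\rho)$, and
\[
\ESS=n\big[\{1+(p-1)\rho\}(1-\rho)^{p-1}\big]^{1/p}<n .
\]
For $p=5$ and $\rho=1/2$, the sum has $3n$ effective samples, each contrast has $n/2$, and $\ESS\approx0.72n$. We will see that the losses offset the gains for every target and every scan order.

\section{A Lower Bound for the Monte Carlo Error}
\label{sec:jump}

For an $F$-reversible kernel $P$, let $X\sim F$ and $X'\sim P(X,\cdot)$, and define the \emph{jump matrix}
\[
D(P)=\tfrac12\,\E\big[\{g(X')-g(X)\}\{g(X')-g(X)\}^T\big].
\]
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(F)$, and $\|\cdot\|$ for the Euclidean norm. If $\varphi=a^Tg$, then $a^TD(P)a=\ip{\varphi}{(I-P)\varphi}$.

It is classical that small jumps force a large variance for a reversible chain. A composition of reversible updates need not be reversible, and its small jumps can add up to persistent motion. The following condition rules this out.

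\begin{cond}\label{cond:main}
The kernel $P$ is $F$-reversible and, for every $\varphi=a^Tg$ and every $h\in L^2(F)$,
\[
2\ip{h}{(I-P)\varphi}\le\ip{\varphi}{(I-P)\varphi}+\E\,\Var\{h(X')\mid X\}.
\]
\end{cond}

Suppose the state is split into blocks $x=(x^{(1)},\dots,x^{(d)})$, where $d=1$ is allowed, and let $x^{(-i)}$ denote all blocks but the $i$th. We consider two kinds of update that change only block $i$.

A \emph{positive update} is an $F$-reversible kernel with $\ip{h}{Ph}\ge0$ for all $h\in L^2(F)$. Gibbs updates are positive. So are Metropolis updates with normal increments, in any parametrization of the block \citep[Lemma 3.1]{bax}.

For a \emph{random walk update}, the block is Euclidean and its full conditional has a Lebesgue density $f$. The update proposes $x^{(i)}+Z$ and accepts with probability $\min\{1,f(x^{(i)}+Z)/f(x^{(i)})\}$. The law of $Z$ is symmetric about zero and does not depend on $x^{(i)}$. It need not have a density or any moments. Such an update need not be positive: with $f$ uniform on $(0,3)$ and $Z=\pm1$ it has the eigenvalue $-1/2$.

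\begin{lemma}\label{lem:updates}
Let $P$ be either (a) a positive update of block $i$, or (b) a random walk update of block $i$, with $g$ affine in $x^{(i)}$. Then Condition~\ref{cond:main} holds and
\begin{equation}\label{eq:condvar}
D(P)\preceq\E\,\Var\{g(X)\mid X^{(-i)}\}.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:jump}
Let $P_1,\dots,P_m$ satisfy Condition~\ref{cond:main} and set $D=\sum_{t=1}^mD(P_t)$.
\begin{enumerate}
\item[(a)] Let $X_0\sim F$ and let $X_t$ be obtained from $X_{t-1}$ by the update $P_t$. For any real weights $w_0,\dots,w_m$ summing to one, $\hat\theta=\sum_tw_tg(X_t)$ satisfies
\[
\Var(\hat\theta)\succeq\Lambda(\Lambda+D)^{-1}\Lambda
\quad\text{and}\quad
\left(\frac{|\Lambda|}{|\Var(\hat\theta)|}\right)^{1/p}\le1+\frac{\tr(QD)}{p}.
\]
\item[(b)] If each iteration of a Markov chain applies $P_1,\dots,P_m$ in turn and $\Sigma$ exists, then $D$ is positive definite and $\Sigma\succeq\Lambda D^{-1}\Lambda$.
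\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:jump} has the form of a Cram\'er--Rao inequality. For exact Gibbs updates, part (b) is a finite-dimensional version of the information bound of \citet{gmw}. For positive updates, \citet{kwon} uses a similar Cauchy--Schwarz argument along a sweep to compare spectral gaps. For random walk updates, \eqref{eq:condvar} is essentially the inequality of \citet{fj}. The additions here are the finite-sample statement and the fact that every random walk update satisfies Condition~\ref{cond:main}.
\end{remark}

\section{Component-wise Samplers}
\label{sec:cw}

Suppose $g(x)=(g_1(x^{(1)}),\dots,g_d(x^{(d)}))$. The leading case is the identity, but the $g_i$ may be nonlinear, and a block of latent variables may contribute no components. Partition $Q$ accordingly and let $Q_0=\operatorname{diag}(Q_{11},\dots,Q_{dd})$.

\begin{theorem}\label{thm:cw}
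Suppose each iteration updates the blocks once each, in a fixed order. Suppose the update of block $i$ is positive, or is a random walk update with $g_i$ affine. Then $\Sigma\succeq\Lambda Q_0\Lambda$ and
\begin{equation}\label{eq:cw}
\ESS\le n\left(\frac{|Q|}{\prod_i|Q_{ii}|}\right)^{1/p}\le n .
\end{equation}
Whether or not $\Sigma$ exists, $|\Var(\theta_n)|\ge|\Lambda/n|$ for every $n$.

For the Gibbs sampler, the first inequality in \eqref{eq:cw} is an equality if and only if each $\E(g_i\mid X^{(-i)})$ is an affine function of $(g_j)_{j\ne i}$. In that case $\Sigma=\Lambda Q_0\Lambda$ for every scan order.
\end{theorem}

\begin{remark}
Normal distributions have linear regressions. Hence, among all targets with covariance $\Lambda$, the normal minimizes the whole matrix $\Sigma$ for the Gibbs sampler. Any nonlinearity in the regression of one block on the others strictly reduces the ESS.
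\end{remark}

\begin{remark}
The bound \eqref{eq:cw} involves only $\Lambda$. It can be estimated from the sample covariance matrix, with no batch size to choose, and it can be compared across candidate blockings before they are implemented.
\end{remark}

\begin{remark}
Neither hypothesis can be dropped. The sum of the coordinates in Section~\ref{sec:illus} is not a function of one block, and has $\ESS>n$. For independent standard normal coordinates, the overrelaxed update $x'\sim N(-\rho x,1-\rho^2)$ of \citet{adler} is reversible and has $\ESS=n(1+\rho)/(1-\rho)$.
\end{remark}

\section{Random Walk Metropolis}
\label{sec:rw}

In this section $F$ has a density $f$ on $\real^p$, $g$ is the identity, and there is a single block. The density may be discontinuous or multimodal, and its support may be disconnected.

\begin{theorem}\label{thm:sym}
\leavevmode
\begin{enumerate}
\item[(a)] For every $F$ and every symmetric increment distribution, random walk Metropolis has
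\[
\ESS\le\frac{n}{2p-1}.
\]
For each $p$ this is the supremum, even among uniformly ergodic chains.
\item[(b)] Let $m$ random walk updates be applied from stationarity, with any prescribed sequence of symmetric increment distributions. Every weighted average $\hat\theta$ as in Theorem~\ref{thm:jump} satisfies $(|\Lambda|/|\Var(\hat\theta)|)^{1/p}\le1+m/p$.
\end{enumerate}
\end{theorem}

Part (b) covers cycling through coordinates, directions or step sizes, with any burn-in or thinning. It says that one accept--reject decision adds at most $1/p$ effective samples.

\subsection{Elliptical Proposals}

The supremum in Theorem~\ref{thm:sym} is approached by targets concentrated near the vertices of a cube, with increments matched to its edges. Standard proposals cannot exploit such structure. Call an increment distribution \emph{unimodal elliptical} if its density is a nonincreasing function of $z^TS^{-1}z$ for some positive definite $S$. Examples are the normal and multivariate $t$ distributions and the uniform distribution on an ellipsoid.

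Let $f^*$ be the symmetric decreasing rearrangement of $f$: the set $\{f^*>u\}$ is the centered ball with the same volume as $\{f>u\}$. Define
\[
\nu(F)=\frac{1}{p\,|\Lambda|^{1/p}}\int\|x\|^2f^*(x)\,dx .
\]

\begin{theorem}\label{thm:ell}
Let $p\ge6$. For every $F$ and every unimodal elliptical increment distribution,
\[
\ESS\le\nu(F)\,\frac{c_*n}{p-5}\le\frac{c_*n}{p-5}.
\]
Moreover, $\nu(F)=1$ if and only if $f$ is almost everywhere a nonincreasing function of $(x-\theta)^TQ(x-\theta)$.
\end{theorem}

\begin{remark}
The factor $\nu(F)$ is a penalty for departing from a unimodal elliptical shape. For the uniform distribution on a parallelepiped it tends to $6/(\pi e)\approx0.70$ as $p\to\infty$.
\end{remark}

\begin{remark}
The determinant in \eqref{eq:ess} is essential to the proof. We bound the jumps in coordinates that make the proposal spherical, and we bound $\nu(F)$ in coordinates that make $\Lambda$ the identity. Volumes and determinants can be carried from one system to the other without loss.
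\end{remark}

The next result shows that $c_*$ is the correct constant. It also gives the analogue of Theorem~\ref{thm:cw}: if the covariance of the target and the shape of the proposal are both prescribed, the normal target is again asymptotically the best. For positive definite $S$, let
\[
B=S^{1/2}QS^{1/2},\qquad k=\tr(B)/\lambda_{\max}(B).
\]

\begin{theorem}\label{thm:shape}
\leavevmode
\begin{enumerate}
\item[(a)] Let the increment distribution be any scale mixture of $N_p(0,S)$. If $k>9$, then for every $F$ with covariance $\Lambda$,
\[
\ESS\le\frac{k}{k-9}\;c_*n\,\frac{|B|^{1/p}}{\tr(B)} .
\]
\item[(b)] Let $F=N_p(\theta,\Lambda)$ and let the increments be $N_p(0,\ell^2S/\tr(B))$, where $\ell\approx2.38$ is twice the maximizer in the definition of $c_*$. If $p\to\infty$ and $\lambda_{\max}(B)/\lambda_{\min}(B)$ stays bounded, then $k\to\infty$ and
\[
\ESS=\{1+o(1)\}\,c_*n\,\frac{|B|^{1/p}}{\tr(B)} .
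\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take $S=\Lambda$ in part (b) and combine it with Theorem~\ref{thm:ell}. The supremum of $p\,\ESS/n$ over all targets and all unimodal elliptical proposals then converges to $c_*$. The value in (b) is the one predicted by diffusion limits \citep{grg,rr}. We prove it because weak convergence of a rescaled chain does not by itself give convergence of $\Sigma$.
\end{remark}

\begin{remark}
The upper bounds in Theorems~\ref{thm:sym}(a), \ref{thm:ell} and \ref{thm:shape}(a) also hold for any other $F$-reversible acceptance rule, such as Barker's rule or delayed acceptance. This follows from the Peskun ordering \citep{tier}.
\end{remark}

\section{Lower Bound for the Termination Time}
\label{sec:term}

Let $T_{SD}(\epsilon)$ be the termination time of the relative standard deviation fixed-volume rule of \citet{vfj}, with tolerance $\epsilon$ and confidence level $1-\alpha$. Assume the hypotheses of their Theorem~1, which include strong consistency of the estimator of $\Sigma$. The proof of that theorem shows that, with probability 1,
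\[
\lim_{\epsilon\to0}\epsilon^2T_{SD}(\epsilon)=w_{p,\alpha}\left(\frac{|\Sigma|}{|\Lambda|}\right)^{1/p},
\qquad
w_{p,\alpha}=\frac{2^{2/p}\pi\,\chi^2_{1-\alpha,p}}{\{p\Gamma(p/2)\}^{2/p}} .
\]
Here $w_{p,\alpha}/\epsilon^2$ is their minimum effective sample size. Substituting our bounds gives the following.

\begin{corollary}\label{cor:term}
With probability 1, $\lim_{\epsilon\to0}\epsilon^2T_{SD}(\epsilon)/w_{p,\alpha}$ is at least $(\prod_i|Q_{ii}|/|Q|)^{1/p}$ for the samplers of Theorem~\ref{thm:cw}, at least $2p-1$ for those of Theorem~\ref{thm:sym}(a), and at least $(p-5)/c_*$ for those of Theorem~\ref{thm:ell}.
\end{corollary}

\begin{example}
Since $w_{p,\alpha}\to2\pi e$, the minimum effective sample size hardly depends on $p$ when $p$ is large. The minimum run length does. With a normal proposal, large $p$ and small $\epsilon$, it is about $2\pi ep/(c_*\epsilon^2)\approx51.5\,p/\epsilon^2$. At $\epsilon=0.05$ this is about $20600$ iterations per dimension, whatever the target and however the proposal is tuned.
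\end{example}

\section{Examples}
\label{sec:ex}

We compare the bounds with estimates reported in the arXiv version of \citet{vfj}. No new simulations were run.

\subsection{Bayesian Logistic Regression}

This example uses random walk Metropolis with $p=5$. At the smallest tolerance, the mean termination time is $3309526$ and the mean estimated ESS is $186103$, a ratio of $0.056$. Theorem~\ref{thm:sym} gives the ceiling $1/9\approx0.111$. Taking the estimate at face value, no symmetric increment distribution could improve on the spherical normal proposal by more than a factor of about two.

\subsection{Bayesian Dynamic Spatial-Temporal Model}

Here $p=185$, and the mean estimated ESS after $50000$ sweeps is $55170$. Suppose that the posterior has finite second moments and that each block is updated once per sweep, by a Gibbs step or by a normal random walk on some scale. Theorem~\ref{thm:cw} then shows that the true ESS is at most $50000$, so the reported value is an overestimate. This conclusion needs no knowledge of the convergence rate of the sampler.

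A likely cause is that the estimate of $\Sigma$ uses only $a=224$ batches. If the batch means were exactly independent and normal, the expected determinant of the estimate would be $|\Sigma|\prod_{i=1}^p(a-i)/(a-1)$. The $p$th root of this product is $0.53$, which is more than enough to account for the excess.

\section{Discussion}
\label{sec:disc}

Calculations for normal targets are commonly used as a guide to the behavior of Gibbs and random walk Metropolis samplers. For the multivariate ESS of the mean, they describe the best case. This holds exactly for deterministic scans, and to first order in the dimension for random walks with unimodal elliptical proposals. The bounds also give a check on output analysis, since an estimated ESS above the relevant ceiling must be too large. They give no guarantee in the other direction, because the true ESS can be arbitrarily small.

Two questions remain open. First, we have not found the exact supremum in Theorem~\ref{thm:ell} for fixed $p$. Second, we do not know the best constant for increments with independent, identically distributed coordinates. It exceeds $c_*$ if discrete targets are admitted. To see this, let $F$ be uniform on $\{-1,1\}^p$, and let each coordinate of the increment equal $2$ or $-2$ with probability $1/p$ each, and $0$ otherwise. A given coordinate of the chain then flips with probability $p^{-1}(1-1/p)^{p-1}$, so that $p\,\ESS/n\to1/e\approx0.368$.

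\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix

\noindent
We center $g$, so that $\theta=0$. We repeatedly use the inequality $|M|^{1/p}\le\tr(M)/p$ for a $p\times p$ matrix with nonnegative eigenvalues.

\section{Proof of Lemma~\ref{lem:updates}}

Fix $\varphi=a^Tg$ and $h\in L^2(F)$.

\smallskip\noindent\emph{(a)} Since $0\preceq P\preceq I$,
\[
\E\,\Var\{h(X')\mid X\}=\ip{h}{(I-P^2)h}\ge\ip{h}{(I-P)h}.
\]
Condition~\ref{cond:main} now follows from $\ip{h-\varphi}{(I-P)(h-\varphi)}\ge0$. Let $\bar\varphi=\varphi-\E(\varphi\mid X^{(-i)})$. The operator $P$ is self-adjoint and fixes functions of $x^{(-i)}$. Hence $\ip{\varphi}{(I-P)\varphi}=\ip{\bar\varphi}{(I-P)\bar\varphi}\le\|\bar\varphi\|_2^2$, which is \eqref{eq:condvar}.

\smallskip\noindent\emph{(b)} We express the update as a mixture of simple random walks on finite paths, starting from the auxiliary variable form of the Metropolis rule \citep{hig}. Given $X$, draw independently the increment $Z$, a fair sign $\eta$, and $U$ uniform on $(0,f(X^{(i)}))$. Move to $X^{(i)}+\eta Z$ if $f$ exceeds $U$ there, and stay otherwise. Since $Z$ is symmetric, this generates $X'\sim P(X,\cdot)$.

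Condition on $X^{(-i)}$, $U=u$ and $Z=z\ne0$. Then $X^{(i)}$ is uniform on $A=\{f>u\}$, which has finite volume. Call a maximal run of consecutive points $x,x+z,x+2z,\dots$ lying in $A$ a \emph{string}. The integral of $\#\{j\in\mathbb Z:x+jz\in A\}$ over the slab $\{0\le z^Tx<\|z\|^2\}$ equals $\Vol(A)$. So almost every point of $A$ lies in a finite string.

Let $C_L$ be the set of first points of strings of length $L$. The sets $C_L+jz$, for $L\ge1$ and $0\le j<L$, partition $A$ up to a null set. By translation invariance of volume, $X^{(i)}$ is therefore uniform on its string, given that string. When $z=0$ we take the string to be the single point $X^{(i)}$.

Let $W$ consist of $X^{(-i)}$, $U$, $Z$ and the string, and label the points of the string $1,\dots,L$. Given $W$, the current point is uniform. It moves by $\pm1$ with probability $1/2$ each, and a move past either end is rejected. Write $\Delta h=h(X')-h(X)$. We claim that
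\begin{align}
\E(\Delta h\,\Delta\varphi\mid W)&\le\tfrac12\E\{(\Delta\varphi)^2\mid W\}+\E\big[\Var\{h(X')\mid X,W\}\mid W\big],\label{eq:path1}\\
\tfrac12\E\{(\Delta\varphi)^2\mid W\}&\le\Var\{\varphi(X)\mid W\}.\label{eq:path2}
\end{align}

Both are trivial for $L=1$, so let $L\ge2$. Since $\varphi$ is affine in the block, it changes by a constant $c$ from each point to the next. Let $h_1,\dots,h_L$ be the values of $h$ on the string. Put $h_0=h_1$, $h_{L+1}=h_L$ and $\tau=(h_L-h_1)/L$. Each edge is crossed with probability $1/L$, so
\[
\E(\Delta h\,\Delta\varphi\mid W)=c\tau,\qquad
\tfrac12\E\{(\Delta\varphi)^2\mid W\}=\frac{c^2(L-1)}{2L}\ge\frac{c^2}4 .
\]
The differences $h_{j+1}-h_{j-1}$, $1\le j\le L$, sum to $2L\tau$. By the Cauchy--Schwarz inequality, the last term of \eqref{eq:path1} is
\[
\frac1{4L}\sum_{j=1}^L(h_{j+1}-h_{j-1})^2\ge\tau^2 .
\]
As $c\tau\le c^2/4+\tau^2$, this proves \eqref{eq:path1}. Next, $\Var\{\varphi(X)\mid W\}=c^2(L^2-1)/12$, so \eqref{eq:path2} follows from $L(L+1)\ge6$.

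Now take expectations. Reversibility gives $\E(\Delta h\,\Delta\varphi)=2\ip{h}{(I-P)\varphi}$, and conditioning on less can only increase an expected conditional variance. Thus \eqref{eq:path1} gives Condition~\ref{cond:main} and \eqref{eq:path2} gives \eqref{eq:condvar}. \qed

\section{Proof of Theorem~\ref{thm:jump}}

\emph{(a)} Let $\varphi=a^Tg$ and $\psi=b^Tg$. Define mean-zero functions by $h_m=w_m\psi$ and $h_{t-1}=w_{t-1}\psi+P_th_t$. Then
\[
b^T\hat\theta=h_0(X_0)+\sum_{t=1}^m\{h_t(X_t)-P_th_t(X_{t-1})\}.
\]
The terms are martingale differences, so
\[
b^T\Var(\hat\theta)b=\|h_0\|_2^2+\sum_{t=1}^m\E\,\Var\{h_t(X_t)\mid X_{t-1}\}.
\]
Since the weights sum to one, the recursion also gives $\psi=h_0+\sum_{t=1}^m(I-P_t)h_t$. Take the inner product with $2\varphi$. Using $2\ip{\varphi}{h_0}\le\|\varphi\|_2^2+\|h_0\|_2^2$ and Condition~\ref{cond:main} for each $P_t$, we obtain
\begin{equation}\label{eq:bilinear}
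2a^T\Lambda b\le a^T(\Lambda+D)a+b^T\Var(\hat\theta)b .
\end{equation}
The choice $a=(\Lambda+D)^{-1}\Lambda b$ gives the matrix inequality. Consequently $|\Lambda|/|\Var(\hat\theta)|\le|I_p+QD|\le\{1+\tr(QD)/p\}^p$.

\smallskip\noindent\emph{(b)} Apply \eqref{eq:bilinear} to the $(n-1)m$ updates between iterations $1$ and $n$, with $\hat\theta=\theta_n$ and with $a/n$ in place of $a$. Multiplying by $n$ and letting $n\to\infty$ gives
\[
2a^T\Lambda b\le a^TDa+b^T\Sigma b\qquad\text{for all }a,b.
\]
If $Db=0$ for some $b\ne0$, then $a=sb$ violates this for large $s$. So $D$ is positive definite, and we may take $a=D^{-1}\Lambda b$. \qed

\section{Proof of Theorem~\ref{thm:cw}}

Label the blocks in the order of the scan, and let $P_i$ be the update of block $i$. This update changes only $g_i$, so $D=\sum_iD(P_i)$ is block diagonal. Define
\[
r_i=Q_{ii}^{-1}(Qg)_i=g_i+Q_{ii}^{-1}\sum_{j\ne i}Q_{ij}g_j .
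\]
Since $\E(Qgg^T)=I_p$, this is the residual of the linear regression of $g_i$ on $(g_j)_{j\ne i}$. Since $\Var(Qg)=Q$, we have $\Var(r_i)=Q_{ii}^{-1}$. By Lemma~\ref{lem:updates},
\begin{equation}\label{eq:resid}
D_{ii}\preceq\E\,\Var(g_i\mid X^{(-i)})=\E\,\Var(r_i\mid X^{(-i)})=Q_{ii}^{-1}-\Var\{\E(r_i\mid X^{(-i)})\}.
\end{equation}
Thus $D\preceq Q_0^{-1}$, and Theorem~\ref{thm:jump}(b) gives
\[
\Sigma\succeq\Lambda D^{-1}\Lambda\succeq\Lambda Q_0\Lambda .
\]
Taking determinants proves the first inequality in \eqref{eq:cw}. The second holds because $\tr(QQ_0^{-1})=p$. Also $\tr(QD)\le p$, so Theorem~\ref{thm:jump}(a), applied to $n-1$ sweeps, gives $(|\Lambda|/|\Var(\theta_n)|)^{1/p}\le n$.

Suppose the first inequality in \eqref{eq:cw} is an equality. Then $|D|=|Q_0^{-1}|$, and hence $D=Q_0^{-1}$. By \eqref{eq:resid}, $\E(r_i\mid X^{(-i)})=0$, so $\E(g_i\mid X^{(-i)})$ is linear in $(g_j)_{j\ne i}$.

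Conversely, suppose the updates are Gibbs updates and these conditional means are affine. They then coincide with the linear regressions, so $\E\{(Qg)_i\mid X^{(-i)}\}=0$. The value of $(Qg)_i$ immediately after block $i$ is drawn in sweep $t$ is
\[
e_{t,i}=\sum_{j\le i}Q_{ij}Y_{t,j}+\sum_{j>i}Q_{ij}Y_{t-1,j},
\]
where $Y_{t,j}=g_j(X_t^{(j)})$. Taken in the order in which they are drawn, the $e_{t,i}$ are martingale differences with variances $Q_{ii}$. Stacking them into vectors $e_t$, we get $\Var(\sum_{t=1}^ne_t)=nQ_0$. The difference between $\sum_{t=1}^ne_t$ and $nQ\theta_n$ is a fixed matrix times $Y_0-Y_n$, which is bounded in $L^2$. Hence $\Sigma$ exists and $Q\Sigma Q=Q_0$. \qed

\section{Proof of Theorem~\ref{thm:sym}}

Let $\omega(z)=\int\min\{f(x),f(x+z)\}\,dx$ be the stationary acceptance probability of the increment $z$. Then $\omega(z)=\omega(-z)$, and the jump matrix is $D=\frac12\E\{\omega(Z)ZZ^T\}$. The following lemma is used in all of the remaining upper bounds.

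\begin{lemma}\label{lem:rw}
For every random walk update, $\tr(QD)\le1$. If $\mu_1,\dots,\mu_p$ are the eigenvalues of $QD$ and $\Sigma$ exists, then each $\mu_i>0$ and
\begin{equation}\label{eq:rw}
\frac{\ESS}{n}\le\prod_{i=1}^p\left(\frac{\mu_i}{2-\mu_i}\right)^{1/p}
\le\frac{2^{1/p}\,\E\{\|Z\|^2\omega(Z)\}}{4p\,|\Lambda|^{1/p}} .
\end{equation}
\end{lemma}

\begin{proof}
Applying \eqref{eq:condvar} to the update with increments $\pm z$ gives $\frac12\omega(z)zz^T\preceq\Lambda$. Evaluating both quadratic forms at $Qz$ gives $\frac12\omega(z)z^TQz\le1$. Averaging over $z$ proves $\tr(QD)\le1$.

The next step is the usual variational bound for reversible chains. Let $\psi=b^Tg$ have spectral measure $m_\psi$ under $P$. The spectral formula for the asymptotic variance \citep{kv} reads
\begin{equation}\label{eq:kv}
b^T(\Sigma+\Lambda)b=2\int(1-\lambda)^{-1}\,m_\psi(d\lambda).
\end{equation}
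So $\psi=(I-P)^{1/2}\chi$ for some $\chi$ with $\|\chi\|_2^2=\frac12b^T(\Sigma+\Lambda)b$. For $\varphi=a^Tg$ it follows that
\[
(a^T\Lambda b)^2=\ip{(I-P)^{1/2}\varphi}{\chi}^2\le\tfrac12\,(a^TDa)\;b^T(\Sigma+\Lambda)b .
\]
Taking $a=b$ shows that $D$ is positive definite. Taking $a=D^{-1}\Lambda b$ gives $\Sigma\succeq2\Lambda D^{-1}\Lambda-\Lambda$. The right side is positive definite because each $\mu_i\le1$, and taking determinants gives the first inequality in \eqref{eq:rw}.

Finally, $\prod_i(1-\mu_i/2)\ge1-\sum_i\mu_i/2\ge1/2$ and $(\prod_i\mu_i)^{1/p}=(|D|/|\Lambda|)^{1/p}\le\tr(D)/(p|\Lambda|^{1/p})$. These give the second inequality.
\end{proof}

The function $\log\{\mu/(2-\mu)\}$ is increasing and concave on $(0,1]$, and $\sum_i\mu_i\le1$. By Jensen's inequality, the middle term of \eqref{eq:rw} is at most $(1/p)/(2-1/p)=1/(2p-1)$. This proves the bound in (a). Part (b) follows from $\tr(QD)\le1$, Lemma~\ref{lem:updates} and Theorem~\ref{thm:jump}(a).

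For sharpness, fix $0<\delta<1/2$. Let $F$ be the law of $s+\delta v$, where $s$ is uniform on $\{-1,1\}^p$ and $v$ is independent and uniform on $(-1,1)^p$. With probability $1-\delta$, let the increment change one uniformly chosen coordinate by $\pm2$. Otherwise let it be uniform on $(-2\delta,2\delta)^p$.

An increment of the first kind flips the chosen sign with probability $1/2$ and leaves $v$ unchanged. One of the second kind leaves $s$ unchanged and, with probability $2^{-p}$, redraws $v$ uniformly. The $(p+1)$-step kernel therefore dominates a positive multiple of $F$, so the chain is uniformly ergodic. The functions $s_i$ and $v_i$ are mutually orthogonal eigenfunctions, with eigenvalues $1-(1-\delta)/p$ and $1-\delta2^{-p}$. Hence
\[
\Lambda=\Big(1+\frac{\delta^2}3\Big)I_p,\qquad
\Sigma=\left\{\frac{2p}{1-\delta}-1+\frac{\delta^2}{3}\Big(\frac{2^{p+1}}{\delta}-1\Big)\right\}I_p ,
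\]
and $\ESS/n\to1/(2p-1)$ as $\delta\to0$. \qed

\section{Proof of Theorem~\ref{thm:ell}}

Let $V$ be uniform on the unit ball of $\real^p$. For a measurable set $A$ of finite volume, let $A^*$ be the centered ball of the same volume. We use the following case of the Riesz rearrangement inequality.

\begin{lemma}[{\citealp[Theorem 3.7]{ll}}]\label{lem:riesz}
For every $r>0$,
\[
\E\,\Vol\{A\cap(A-rV)\}\le\E\,\Vol\{A^*\cap(A^*-rV)\}.
\]
\end{lemma}

\begin{lemma}\label{lem:ball}
Let $p\ge3$ and let $A^*$ have radius $\varrho>0$. For every $r>0$,
\[
r^2\,\E\,\Vol\{A\cap(A-rV)\}\le\frac{4c_*}{p-2}\,\varrho^2\,\Vol(A).
\]
\end{lemma}

\begin{proof}
We first compare the coordinate $V_1$ with $N(0,1/p)$. Its density is
\[
\frac{\Gamma(p/2+1)}{\sqrt\pi\,\Gamma(p/2+1/2)}\,(1-t^2)^{(p-1)/2},\qquad -1<t<1 .
\]
Log-convexity of $\Gamma$ gives $\Gamma(x+1)\ge\sqrt x\,\Gamma(x+1/2)$, so at $t=0$ this density is at least the normal density $\sqrt{p/(2\pi)}$. The logarithm of the ratio of the two densities is concave in $t^2$ and tends to $-\infty$ as $t^2\to1$. Hence the ratio is at least one up to some value of $t^2$ and less than one beyond it. It follows that
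\[
\Pr(V_1>t)\le\Phi(-t\sqrt p),\qquad t\ge0 .
\]

The set $A^*\cap(A^*-z)$ consists of two spherical caps and has volume $2\Vol(A)\Pr(\varrho V_1>\|z\|/2)$. Put $y=r\|V\|\sqrt p/(2\varrho)$. By Lemma~\ref{lem:riesz},
\[
\frac{r^2\,\E\,\Vol\{A\cap(A-rV)\}}{\Vol(A)}\le\E\{2r^2\Phi(-y)\}
=\E\left\{\frac{4\varrho^2}{p\|V\|^2}\,2y^2\Phi(-y)\right\}\le\frac{4c_*\varrho^2}{p}\,\E\|V\|^{-2}.
\]
Finally, $\E\|V\|^{-2}=p/(p-2)$.
\end{proof}

An invertible linear map $M$, applied to both the target and the increments, leaves the ESS unchanged. It also leaves $\nu(F)$ unchanged, since it multiplies both $\int\|x\|^2f^*$ and $|\Lambda|^{1/p}$ by $|MM^T|^{1/p}$. Let $A_u=\{f>u\}$ and let $\varrho(u)$ be the radius of $A_u^*$. Then
\begin{equation}\label{eq:layer}
p\,|\Lambda|^{1/p}\,\nu(F)=\int_0^\infty\!\!\int_{A_u^*}\|x\|^2\,dx\,du=\frac{p}{p+2}\int_0^\infty\varrho(u)^2\,\Vol(A_u)\,du .
\end{equation}

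First choose coordinates in which $\Lambda=I_p$. Among sets of a given volume, the centered ball minimizes the integral of $\|x\|^2$, and it is the only minimizer up to null sets. Hence
\[
p\,\nu(F)\le\int_0^\infty\!\!\int_{A_u}\|x\|^2\,dx\,du=\int\|x\|^2f(x)\,dx=p .
\]
So $\nu(F)\le1$, with equality exactly when $f=f^*$ almost everywhere in these coordinates. This is the stated characterization.

Next choose coordinates in which $S=I_p$. A radially nonincreasing density is a mixture of uniform densities on centered balls, so $Z=RV$ with $R>0$ independent of $V$. We have $\|Z\|\le R$ and $\omega(z)=\int_0^\infty\Vol\{A_u\cap(A_u-z)\}\,du$. Condition on $R$ and apply Lemma~\ref{lem:ball} to each $A_u$. By \eqref{eq:layer},
\[
\E\{\|Z\|^2\omega(Z)\}\le\frac{4c_*}{p-2}\int_0^\infty\varrho(u)^2\,\Vol(A_u)\,du=4c_*\,\frac{p+2}{p-2}\,|\Lambda|^{1/p}\,\nu(F).
\]
Now \eqref{eq:rw} and $2^{1/p}\le1+1/p$ give
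\[
\frac{\ESS}{n}\le c_*\,\nu(F)\,\frac{(p+1)(p+2)}{p^2(p-2)}\le\frac{c_*\,\nu(F)}{p-5},
\]
because $(p+1)(p+2)(p-5)=p^3-2p^2-13p-10\le p^2(p-2)$. \qed

\section{Proof of Theorem~\ref{thm:shape}}

Choose coordinates in which $S=I_p$, so that $B=Q$. Let $G\sim N_p(0,I_p)$.

\smallskip\noindent\emph{(a)} Fix $z\ne0$. In the integral defining $\omega(z)$, bound the minimum by $f(x)$ where $(x+z)^TB(x+z)<x^TBx$, and by $f(x+z)$ elsewhere. After a translation in the second part, this gives
\begin{equation}\label{eq:test}
\omega(z)\le\Pr\big(|z^TBX|>z^TBz/2\big),\qquad X\sim F .
\end{equation}
For unimodal elliptical targets \eqref{eq:test} is an identity, which underlies the formulas of \citet{sr}.

Write $Z=RG$ with $R>0$ independent of $G$, and let $X$ be independent of both. Condition on $R=r$ and $BX=v\ne0$. Put $u=v/\|v\|$, $N=u^TG$ and $G'=G-Nu$, so that $N$ is standard normal and independent of $G'$. Define
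\[
H=\min_{t\in\real}\,(G'+tu)^TB(G'+tu)=G^TB'G,\qquad B'=B-\frac{Buu^TB}{u^TBu}.
\]
Then $H$ is a function of $G'$ and $G^TBG\ge H$. For $z=rG$, the event in \eqref{eq:test} therefore implies $|N|>y$, where $y=rH/(2\|v\|)$.

We have $\E(N^2;|N|>y)=2\Phi(-y)+2y\Phi'(y)$. The maximum of $2y^3\Phi'(y)$, attained at $y=\sqrt3$, is less than $0.93$ and hence less than $3c_*$. Since $\|G\|^2=\|G'\|^2+N^2$ and $r^2=4\|v\|^2y^2/H^2$,
\begin{equation}\label{eq:given}
\E\big(r^2\|G\|^2;\,|N|>y\mid G'\big)\le\frac{4c_*\|v\|^2\,(\|G'\|^2+4)}{H^2}.
\end{equation}

Let $\beta=\lambda_{\max}(B)$. The eigenvalues $b_j'$ of $B'$ lie in $[0,\beta]$, and their sum is $\tr(B)-u^TB^2u/u^TBu\ge(k-1)\beta$. By concavity of the logarithm, $\E e^{-sH}=\prod_j(1+2sb'_j)^{-1/2}\le(1+2s\beta)^{-(k-1)/2}$ for $s\ge0$. Thus
\[
\E H^{-2}=\int_0^\infty s\,\E e^{-sH}\,ds\le\frac{1}{\beta^2(k-3)(k-5)} .
\]
The variable $\|G'\|^2\sim\chi^2_{p-1}$ is independent of $H/\|G'\|^2$, and $p\ge k>9$. Therefore
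\[
\frac{\E(\|G'\|^2H^{-2})}{\E H^{-2}}=\frac{\E\|G'\|^{-2}}{\E\|G'\|^{-4}}=p-5 .
\]
So the expectation of \eqref{eq:given} is at most $4c_*p\|v\|^2/\{\beta^2(k-3)(k-5)\}$, whatever the value of $r$. Averaging over $R$ and $X$, with $\E\|BX\|^2=\tr(B)=k\beta$, gives
\[
\E\{\|Z\|^2\omega(Z)\}\le\frac{4c_*p}{\tr(B)}\,\frac{k^2}{(k-3)(k-5)} .
\]
Substitute this in \eqref{eq:rw}. The result follows from $2^{1/p}\le1+1/k$ and $(k+1)(k-9)\le(k-3)(k-5)$.

\smallskip\noindent\emph{(b)} We need a lower bound on the spectral gap.

\begin{lemma}[{\citealp[Theorem 1]{alpw}}]\label{lem:gap}
Let $-\log f$ be twice continuously differentiable on $\real^p$, with Hessian between $mI_p$ and $LI_p$ for some $m>0$. Random walk Metropolis with $N_p(0,\sigma^2I_p)$ increments has spectral gap at least $Cm\sigma^2\exp(-2Lp\sigma^2)$, where $C>0$ is an absolute constant.
\end{lemma}

The statement is unchanged when $S$ is multiplied by a constant, so we may assume $\tr(B)=1$. After a rotation, $B=\operatorname{diag}(b_1,\dots,b_p)$ and $Z=\ell G$. If the condition number of $B$ is at most $K$, then $1/(Kp)\le b_i\le K/p$ and $k\ge p/K$. By Lemma~\ref{lem:gap}, $(I-P)^{-1}$ has norm $O(p)$ on mean-zero functions.

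Put $\xi_i=\sqrt{b_i}\,x_i$ and $\zeta_i=\ell\sqrt{b_i}\,G_i$, so that $\xi\sim N_p(0,I_p)$ under $F$. The move from $\xi$ to $\xi+\zeta$ is accepted with probability $\min(1,e^{-s})$, where $s=\xi^T\zeta+\|\zeta\|^2/2$. Gaussian integration by parts in $\zeta_i$ gives
\begin{equation}\label{eq:stein}
(I-P)\xi_i=-\E\{\zeta_i\min(1,e^{-s})\mid\xi\}=\ell^2b_i\,\E\{(\xi_i+\zeta_i)\,e^{-s}1_{\{s>0\}}\mid\xi\}.
\end{equation}

Given $\xi$, the variable $\xi^T\zeta$ is $N(0,\ell^2\sum_jb_j\xi_j^2)$. Both $\sum_jb_j\xi_j^2$ and $\|\zeta\|^2/\ell^2$ have mean $1$ and variance at most $2K/p$. So the conditional law of $s$ converges weakly, in probability, to $N(\ell^2/2,\ell^2)$. The function $e^{-s}1_{\{s>0\}}$ is bounded and continuous away from zero, and its mean under the limit law is $\Phi(-\ell/2)$. Hence $\E(e^{-s}1_{\{s>0\}}\mid\xi)\to\Phi(-\ell/2)$ in probability, and in $L^4(F)$ by boundedness.

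The term involving $\zeta_i$ on the right of \eqref{eq:stein} is at most $\ell^3b_i^{3/2}$ in absolute value, and $\ell^2\Phi(-\ell/2)=2c_*$. Since $\E\xi_i^4=3$, the Cauchy--Schwarz inequality now gives
\[
(I-P)\xi_i=2c_*b_i\,\xi_i+\varepsilon_i,\qquad \max_i\|\varepsilon_i\|_2=o(1/p).
\]
Each $\varepsilon_i$ has mean zero. Apply $(I-P)^{-1}$ and take the inner product with $\xi_i$ to get
\[
2c_*b_i\,\ip{\xi_i}{(I-P)^{-1}\xi_i}=1+o(1),
\]
uniformly in $i$. By \eqref{eq:kv}, the asymptotic variance of $\xi_i$ is $\{1+o(1)\}/(c_*b_i)$. Changing the sign of one coordinate preserves the law of the stationary chain, so $\Sigma$ is diagonal. Therefore $\ESS/n=\{1+o(1)\}\,c_*|B|^{1/p}$. \qed

\end{document}
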